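\documentclass{article}
\usepackage[margin=1.17in]{geometry}
\usepackage[T1]{fontenc}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\DeclareMathOperator{\erf}{erf}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sign}{sign}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\av}[1]{\langle #1\rangle}

\title{A Short Proof of the High-Dimensional Limit\\ of LoRA in Continual Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A two-layer network that learns one task by online SGD and a second through
Low-Rank Adaptation (LoRA) is described, in high dimension, by finitely many
ordinary differential equations. Marchetta et al.\ (2026) derived these
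equations one order parameter and one task at a time. We give a short,
self-contained proof that they are asymptotically exact. All the overlaps are
blocks of one Gram matrix, whose update takes a single line, and one recursion
for a stopped mean-square error controls the whole of training, task switch
included. The proof needs no coupling, tightness argument or martingale
inequality. It allows singular overlap matrices, shows that the equations have a
global solution, and bounds the error in the order parameters and in both
generalization errors by $O(N^{-1/2})$ in probability, uniformly on bounded
time intervals. Full fine-tuning and state-dependent masking are covered as well.
\end{abstract}

\section{Introduction}

Low-Rank Adaptation \citep{hu2022} fine-tunes a network by adding a trainable
product of two thin matrices to its frozen weights. When tasks arrive in
sequence, this product determines both how much of the new task is learned and
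how much of the old one is lost. \citet{marchetta2026} study the two effects in
a teacher-student model. Their main theoretical result, announced at the end of
their Section~3 and developed in their Section~4 and Appendices~B--C, is that
the order parameters concentrate on the solution of a closed system of ordinary
differential equations (ODEs) as the input dimension $N$ grows. This solution
gives the generalization errors on both tasks throughout training.

That result is not stated as a numbered theorem. Its derivation treats ten
evolution equations in turn, replacing each random increment by its average
without estimating the error. Some care is needed to justify this step. The
product of the two adapter factors makes the drift only locally Lipschitz, the
two factors feed each other's growth, and the zero initialization of the adapter
makes the covariance of the fields singular. General limit theorems for SGD
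offer a route, at the price of their own proofs and of checking their
hypotheses. We ask instead: \emph{how little is needed to prove the limit
directly from the update rule?}

\paragraph{Main contributions.}
\begin{itemize}
\item \textbf{One equation for all overlaps and both tasks.}
We keep the adapter in the model from the first step, with its learning rates
set to zero until the switch. A single matrix identity then yields every overlap
equation, and no initial condition has to be passed between tasks.

\item \textbf{An elementary and complete proof.}
Concentration follows by expanding a square and applying Markov's inequality.
Two short estimates show that the ODE is well posed, and positivity of the
limiting covariance comes for free from the convergence. The whole argument is
in Section~\ref{sec:proof} and evaluates none of the activation-specific
Gaussian integrals.

\item \textbf{The full statement, with a rate.}
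Widths, rank, task similarity, learning rates and training horizon are
arbitrary. The appendices recover the explicit equations for the $\erf$
activation.
\end{itemize}

\section{Related Work}

\paragraph{Order parameters for online learning.}
The ODE description of two-layer networks, and the Gaussian integrals that make
it explicit, go back to \citet{biehl1995} and \citet{saad1995}.
\citet{lee2021} carried it over to two sequential tasks. The model and the LoRA
equations considered here are those of \citet{marchetta2026}.
\citet{nwemadji2026} analyze LoRA dynamics in single-index models from a given
pretrained state.

\paragraph{Rigorous limits of SGD.}
The closest proof is that of \citet{goldt2019}, who treat one task and an
unfactorized first layer by a coupling argument taken from \citet{wang2019}.
They bound the expected error at each fixed step by $O(N^{-1/2})$.
\citet{veiga2022} repair and extend this argument, assuming a Lipschitz drift.
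Much more general results are due to \citet{benarous2022}, who use tightness and
a martingale problem, and to \citet{collins2023}, who allow anisotropic data and
give a non-explosion criterion. Taking the full Gram matrix as the state is
customary in this literature \citep{veiga2022,gheissari2025}, and we borrow the
idea from there. We use none of these limit theorems.

\paragraph{Fluid limits of Markov chains.}
The standard elementary method splits off a martingale and combines Doob's
inequality with Gr\"onwall's lemma \citep[Section~4.1]{darling2008}.
\citet{armbruster2016} avoids martingales by following second moments, for
processes on a bounded set. Our last step is in that spirit. It combines the
one-step expansion of a squared error, familiar since \citet{robbins1951}, with
the first-exit argument behind Kolmogorov's maximal inequality. Our Lipschitz
estimate is a finite-difference version of the formula of \citet{price1958} for
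differentiating a Gaussian average in its covariance. These devices are
classical; our contribution is to arrange them into a short proof for sequential
LoRA that leaves no regularity or boundedness hypothesis on the dynamics.

\section{Sequential Training with an Adapter: Problem Setting}
\label{sec:setting}

The activation $g$ acts entrywise. We assume that it is bounded and has three
bounded continuous derivatives, as does the choice $g(t)=\erf(t/\sqrt2)$ of
\citet{marchetta2026}. We write $|\cdot|$ for the Euclidean norm of a vector, a
matrix or a tuple of these.

\paragraph{Teachers and student.}
Tasks 1 and 2 carry the labels $*=\dagger$ and $*=\ddagger$. Teacher $*$ has
weights $W^*\in\RR^{M\times N}$ and readout $v^*\in\RR^M$. The student has two
readouts $h^\dagger,h^\ddagger\in\RR^K$ and first layer $J+\beta BA$, where
$J\in\RR^{K\times N}$, $B\in\RR^{K\times L}$, $A\in\RR^{L\times N}$ and
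$\beta=\gamma/\sqrt L$. The quantities $K,M,L,\gamma,v^*$ do not depend on $N$.
An input $\xi\sim\cN(0,I_N)$ produces the fields
\[
x=\frac{J\xi}{\sqrt N},\qquad z=\frac{A\xi}{\sqrt N},\qquad
\rho=\frac{W^\dagger\xi}{\sqrt N},\qquad \nu=\frac{W^\ddagger\xi}{\sqrt N},
\qquad \tilde x=x+\beta Bz,
\]
and the residuals
\[
\Delta^\dagger=h^\dagger\cdot g(\tilde x)-v^\dagger\cdot g(\rho),\qquad
\Delta^\ddagger=h^\ddagger\cdot g(\tilde x)-v^\ddagger\cdot g(\nu).
\]
The generalization error on task $*$ is $\frac12\E_\xi(\Delta^*)^2$.

\paragraph{Training protocol.}
Step $\mu=0,1,\dots$ uses a fresh input $\xi=\xi^\mu$, independent of the
earlier inputs and of all initial weights. The active task is $*=\dagger$ if
$\mu/N<\alpha$ and $*=\ddagger$ otherwise. With
$\delta_k=\Delta^*h^*_k\,g'(\tilde x_k)$, SGD on the loss $\frac12(\Delta^*)^2$
makes the simultaneous updates
\begin{equation}\label{eq:sgd}
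\begin{aligned}
J&\leftarrow J-\frac{\eta_J}{\sqrt N}\,\delta\,\xi^\top, &\qquad
A&\leftarrow A-\frac{\eta_A\beta}{\sqrt N}\,B^\top\delta\,\xi^\top,\\
B&\leftarrow B-\frac{\eta_B\beta}{N}\,\delta\,z^\top, &
h^*&\leftarrow h^*-\frac{\eta_h}{N}\,\Delta^*g(\tilde x).
\end{aligned}
\end{equation}
The other readout does not move. The learning rates are independent of $N$ and
constant on each task. On Task~1, $\eta_A=\eta_B=0$. On Task~2, LoRA has
$\eta_J=0$, full fine-tuning has $\eta_A=\eta_B=0$, and masked adaptation has
$\eta_J=\eta_B=0$. If $BA=0$ initially, the adapter has no effect on Task~1, so
including it from the start is the same as inserting it at the switch.

\paragraph{Standard initialization.}
In \citet{marchetta2026}, $A=0$, the matrix $B$ is fixed, and $J$ has i.i.d.\
$\cN(0,s_0^2)$ entries. The teachers are $W^\dagger$ and
$W^\ddagger=cW^\dagger+\sqrt{1-c^2}\,Z$, where $c\in[0,1]$ and $W^\dagger,Z$ are
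standard Gaussian matrices independent of each other and of $J$. The teacher
readouts and the initial student readouts are finite-dimensional data for the
ODE; when they are drawn at random, we condition on them. Theorem~\ref{thm:main}
also allows any other initial weights and teachers.

\section{The High-Dimensional Limit and Its Proof}
\label{sec:proof}

\paragraph{The macroscopic state.}
Stack $J,A,W^\dagger,W^\ddagger$ into a matrix $X\in\RR^{n\times N}$, with
$n=K+L+2M$. Given $X$, the vector $\lambda=X\xi/\sqrt N=(x,z,\rho,\nu)$ is
centered Gaussian with covariance
\begin{equation}\label{eq:gram}
G=\frac{XX^\top}{N}=
\begin{pmatrix}
Q&\Xi&R&U\\
\Xi^\top&\Phi&\Lambda^\top&\Gamma^\top\\
R^\top&\Lambda&T&V\\
U^\top&\Gamma&V^\top&S
\end{pmatrix}.
\end{equation}
The blocks are the overlaps of \citet{marchetta2026}, under the same names. Put
$w=(B,h^\dagger,h^\ddagger)$ and $\theta=(G,w)$, and let $\theta^\mu$ be the
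state after $\mu$ steps. We write $\av{\cdot}_\theta$ for the average over
$\lambda\sim\cN(0,G)$ at the given $w$.

\paragraph{The one-step identity.}
The rule \eqref{eq:sgd} has the form $X\leftarrow X-u\xi^\top/\sqrt N$,
$w\leftarrow w-q/N$. Here
\[
u=(\eta_J\delta,\ \eta_A\beta B^\top\delta,\ 0,\ 0)\in\RR^n,
\]
and $q$ has components $\eta_B\beta\,\delta z^\top$ for $B$,
$\eta_h\Delta^*g(\tilde x)$ for the active readout, and $0$ for the other one.
On each task, $u$ and $q$ are functions of $(\lambda,w)$ alone. Multiplying the
updated $X$ by its transpose gives, exactly,
\begin{equation}\label{eq:step}
N(\theta^{\mu+1}-\theta^\mu)
=f(\lambda,w)+\Big(\frac{|\xi|^2}{N}-1\Big)(uu^\top,0),
\qquad
f:=(uu^\top-u\lambda^\top-\lambda u^\top,\ -q),
\end{equation}
with the right side evaluated at step $\mu$. The candidate limit, in the time
$\tau=\mu/N$, is therefore
\begin{equation}\label{eq:ode}
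\dot\theta=F(\theta):=\av{f}_\theta .
\end{equation}
The function $f$ is that of Task~1 for $\tau<\alpha$ and that of Task~2
afterwards, and solutions are continuous at $\tau=\alpha$.

\begin{theorem}\label{thm:main}
Let $\theta(0)=(G(0),w(0))$ be deterministic with $G(0)\succeq0$, and let
$\tau_f<\infty$.
\begin{enumerate}
\item[(i)] Equation \eqref{eq:ode} has a unique solution on $[0,\infty)$ that
starts at $\theta(0)$ and satisfies $G(\tau)\succeq0$.
\item[(ii)] For every $N$, every initialization and every $r\in(0,1]$,
\begin{equation}\label{eq:bound}
\PP\Big(\max_{\mu\le N\tau_f}|\theta^\mu-\theta(\mu/N)|>r\Big)
\le\frac{C}{r^2}\Big(\E|\theta^0-\theta(0)|^2+\frac1N\Big).
\end{equation}
\item[(iii)] The generalization error on either task after $\mu$ steps equals
$\epsilon^*(\theta^\mu)$, where
$\epsilon^*(\theta):=\frac12\av{(\Delta^*)^2}_\theta$. Outside the event in
\eqref{eq:bound}, it is within $Cr$ of $\epsilon^*(\theta(\mu/N))$ for all
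$\mu\le N\tau_f$.
\end{enumerate}
The constant $C$ depends only on $g,K,M,L,\gamma,v^\dagger,v^\ddagger$, the
learning rates, $\tau_f$ and an upper bound on $|\theta(0)|$.
\end{theorem}

Under the standard initialization, the columns of $X^0$ are i.i.d.\ centered
Gaussian vectors. Their covariance $G(0)$ has $Q=s_0^2I$, $T=S=I$, $V=cI$ and
all other blocks zero. With $w(0)=w^0$ we have
$\E|\theta^0-\theta(0)|^2=\big((\tr G(0))^2+|G(0)|^2\big)/N$, so the right side
of \eqref{eq:bound} is $O(1/(Nr^2))$. The blocks of \eqref{eq:ode} are the
equations of \citet{marchetta2026} (Appendix~\ref{app:blocks}), and their result
is the case $\tau_f=2\alpha$, $N\to\infty$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For a symmetric matrix $G$, let $G_+$ be obtained by replacing its negative
eigenvalues by zero. We extend $\av{\cdot}_\theta$, and with it $F$ and
$\epsilon^*$, to all symmetric $G$ by taking $\lambda\sim\cN(0,G_+)$. Equation
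\eqref{eq:ode} is then an ODE on a Euclidean space. Constants $C$ may change
from line to line and never depend on $N$ or $r$.

\medskip\noindent
\textbf{Step 1: $F$ and $\epsilon^*$ are Lipschitz on bounded sets.}
In this step $C$ also depends on the bounded set. The entries of $f$ are
polynomials in $w$, in $\lambda$, and in the values of $g,g'$ at the entries of
$\tilde x,\rho,\nu$, of degree at most one in the explicit variable $\lambda$.
Differentiating in $w$ produces at most one more factor of $z$. Hence, for
bounded $w$,
\begin{equation}\label{eq:growth}
|u|\le C,\qquad
|f|+|\nabla_wf|+|\nabla_\lambda f|+|\nabla_\lambda^2f|\le C(1+|\lambda|^2).
\end{equation}
In particular, $F$ is bounded and Lipschitz in $w$ on bounded sets.

The map $G\mapsto G_+$ is the nearest-point projection onto a closed convex
cone, so it is $1$-Lipschitz. It therefore remains to compare two matrices
$G,G'\succeq0$. For bounded $H\succeq0$, take independent $\lambda\sim\cN(0,G)$
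and $\zeta\sim\cN(0,H)$, and apply Taylor's formula to $f(\lambda+\zeta,w)$ at
$\lambda$. The term linear in $\zeta$ has mean zero, and
$\E|\zeta|^4\le3(\tr H)^2$, so
\[
|F(G+H,w)-F(G,w)|
\le C\,\E\big[(1+|\lambda|^2+|\zeta|^2)\,|\zeta|^2\big]\le C\tr H .
\]
With $s=|G-G'|$, write $G+sI=G'+(G-G'+sI)$. The matrices added to $G$ and to
$G'$ are positive semidefinite with trace at most $2ns$. Using the last display
twice gives $|F(G,w)-F(G',w)|\le Cs$. The same argument applies with
$\frac12(\Delta^*)^2$ in place of $f$.

\medskip\noindent
\textbf{Step 2: the solution does not blow up.}
By Step~1 and the Picard--Lindel\"of theorem, applied on each task,
\eqref{eq:ode} has a unique maximal solution. Consider it at times
$\tau\le\tau_f$. Since $g$ is bounded, $h=(h^\dagger,h^\ddagger)$ satisfies
$|\dot h|\le C(1+|h|)$ whatever $G$ and $B$ are. Thus $|h|\le C$, and so
$|\delta|\le C$ and $|u|\le C(1+|B|)$ for every $\lambda$. As
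$\av{|\lambda|}_\theta^2\le\tr G_+\le\sqrt n\,|G|$, it follows that
\[
|\dot G|\le C(1+|B|^2+|G|),\qquad |\dot B|\le C|G|^{1/2}.
\]
For $Y=1+|G|^2+|B|^4$ these bounds give $|\dot G|\le CY^{1/2}$ and
$|\dot B|\le CY^{1/4}$, whence
$\dot Y\le2|G||\dot G|+4|B|^3|\dot B|\le CY$. The solution therefore exists on
$[0,\tau_f]$ and satisfies $|\theta(\tau)|\le C$ there. Since $\tau_f$ is
arbitrary, it is global.

\medskip\noindent
\textbf{Step 3: one mean-square recursion.}
Let $e^\mu=\theta^\mu-\theta(\mu/N)$, let $\sigma$ be the first $\mu$ with
$|e^\mu|>r$, and let $\mu_f=\lfloor N\tau_f\rfloor$. Fix $\mu<\mu_f$, put
$d=e^{\mu+1}-e^\mu$, and let $\E_\mu$ denote expectation given the initial
weights and $\xi^0,\dots,\xi^{\mu-1}$. The event $\{\sigma>\mu\}$ is determined
by these data. On it, $\theta^\mu$ lies in a fixed bounded set by Step~2, so
Step~1 applies.

Under $\E_\mu$ we have $\lambda\sim\cN(0,G^\mu)$. The last term in the identity
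\eqref{eq:step} has second moment at most $C/N$, because $|u|\le C$ and
$\E(|\xi|^2/N-1)^2=2/N$. Over the same step the ODE solution moves by $O(1/N)$.
Unless $\mu<\alpha N<\mu+1$, this displacement equals
$F(\theta(\mu/N))/N+O(N^{-2})$. Leaving that case aside, on $\{\sigma>\mu\}$ we
obtain
\[
\E_\mu|d|^2\le\frac{C}{N^2},\qquad
|\E_\mu d|\le\frac{|F(\theta^\mu)-F(\theta(\mu/N))|}{N}+\frac{C}{N^{3/2}}
\le\frac CN\Big(|e^\mu|+\frac1{\sqrt N}\Big).
\]
Expanding $|e^\mu+d|^2$ and using $2|e^\mu|/\sqrt N\le|e^\mu|^2+1/N$ gives
\[
\E_\mu|e^{\mu+1}|^2\le\Big(1+\frac CN\Big)|e^\mu|^2+\frac{C}{N^2}
\qquad\text{on }\{\sigma>\mu\}.
\]
On $\{\sigma\le\mu\}$ the stopped error $e^{\mu\wedge\sigma}$ no longer changes.
Thus $a_\mu=\E|e^{\mu\wedge\sigma}|^2$ satisfies
\begin{equation}\label{eq:recursion}
a_{\mu+1}\le\Big(1+\frac CN\Big)a_\mu+\frac{C}{N^2}.
\end{equation}
At most one step has $\mu<\alpha N<\mu+1$. For that step, $|e^\mu|\le1$ and
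$\E_\mu|d|^2\le C/N^2$ on $\{\sigma>\mu\}$ still give
$a_{\mu+1}\le a_\mu+C/N$. Iterating, we find $a_{\mu_f}\le C(a_0+1/N)$. On the
event in \eqref{eq:bound} we have $|e^{\mu_f\wedge\sigma}|>r$, so Markov's
inequality proves (ii).

\medskip\noindent
\textbf{Conclusion.}
For $N\ge n$, apply (ii) to $X^0=\sqrt N\,(G(0)^{1/2},\,0)$ and $w^0=w(0)$, for
which $\theta^0=\theta(0)$. Each $G(\tau)$ is then a limit in probability of
Gram matrices, so $G(\tau)\succeq0$. Together with Step~2 this proves (i). The
identity in (iii) holds because the fields of a test input have law
$\cN(0,G^\mu)$, and the estimate follows from Step~1.
\end{proof}

\section{Consequences for Masking, Forgetting and Transfer}

\subsection{State-Dependent Masks}

In the state-dependent gradient masking (SDGM) of \citet{marchetta2026}, $B$ is
set at the switch to a matrix $\Omega\in\{0,1\}^{K\times L}$ and then frozen.
This matrix is determined by the set of $\kappa$ units with the largest
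$|h^\dagger_k|$. Masked full fine-tuning is the case $L=K$, $\beta=1$ with
$\Omega$ diagonal. The mask is a discontinuous function of the state, but it
takes finitely many values, and that is enough.

\begin{corollary}\label{cor:mask}
Take the standard initialization, and $\eta_J=\eta_B=0$ on Task~2. Let $\Omega$
be selected at the switch by any rule, and record $B=\Omega$ in $\theta^\mu$ for
all $\mu$. Let $\theta_\Omega$ solve \eqref{eq:ode} with $B(0)=\Omega$. Then,
for $r\in(0,1]$,
\[
\PP\Big(\max_{\mu\le N\tau_f}|\theta^\mu-\theta_\Omega(\mu/N)|>r\Big)
\le\frac{C}{Nr^2}.
\]
If the $\kappa$-th and $(\kappa+1)$-th largest of the numbers
$|h_k^\dagger(\alpha)|$ differ, then with probability $1-O(1/N)$ SDGM selects
the mask computed from the ODE value $h^\dagger(\alpha)$.
\end{corollary}

\begin{proof}
Since $A=0$ throughout Task~1, the value of $B$ has no effect before the switch.
Using the same inputs, run one copy of \eqref{eq:sgd} for each of the $2^{KL}$
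masks, with $B$ equal to that mask from the start. The actual run is one of
these copies, so \eqref{eq:bound} and a union bound prove the first claim. For
the second, take $\tau_f=\alpha+1$ and a fixed $r\le1$ smaller than half the
gap, and recall that $h^\dagger$ is constant after the switch.
\end{proof}

The first claim also covers inverse and random masks. It remains valid at a tie,
where the ODE value does not single out one mask.

\subsection{Forgetting and Transfer}

Forgetting is the increase of $\log\epsilon^\dagger$ since the switch, and
transfer is the decrease of $\log\epsilon^\ddagger$. Suppose the limiting errors
are positive on $[\alpha,\tau_f]$, so that the ODE predictions for these
quantities are defined. By continuity the limiting errors are then bounded away
from zero. Under the standard initialization, Theorem~\ref{thm:main}(iii) shows
that both predictions are accurate to $O(N^{-1/2})$ in probability, uniformly on
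that interval.

\section{Discussion and Conclusions}

The limit for sequential LoRA rests on the identity \eqref{eq:step} and the
recursion \eqref{eq:recursion}. Three choices keep the proof short. Treating the
switch as a change of coefficients removes the need for separate arguments for
the two tasks and for the different protocols. Comparing SGD directly with the
ODE, up to the first time they separate, removes any auxiliary process and any a
priori moment bound on the weights, and gives uniformity in time at no extra
cost. Extending the drift through $G_+$ removes the need to study the boundary
of the cone of covariances, where the dynamics begin.

The theorem concerns fixed widths and a fixed horizon in the time $\mu/N$. Its
constant grows with that horizon, and its hypotheses exclude ReLU. The
comparisons between methods, ranks and task similarities in
\citet{marchetta2026} come from numerical solutions and experiments. They are
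not part of the limit theorem, and we make no claim about them.

\appendix

\section{Gaussian integrals}
\label{app:integrals}

The proof of Theorem~\ref{thm:main} does not use the appendices, whose purpose
is to make \eqref{eq:ode} explicit for $g(t)=\erf(t/\sqrt2)$. Let
$y\sim\cN(0,\Sigma)$, with $\Sigma$ possibly singular. We need the three
averages of \citet{saad1995},
\begin{gather*}
I_2(i,j)=\E[g(y_i)g(y_j)],\qquad I_3(k,j,i)=\E[g'(y_k)\,y_j\,g(y_i)],\\
I_4(k,l,i,j)=\E[g'(y_k)g'(y_l)g(y_i)g(y_j)],
\end{gather*}
in which indices may coincide.

First, $g(t)=\E\sign(t+\omega_0)$ for a standard normal $\omega_0$. By rotation
invariance in the plane, two centered jointly Gaussian variables with
correlation $\cos\varphi$, $\varphi\in[0,\pi]$, have opposite signs with
probability $\varphi/\pi$ (Sheppard's formula). Adding independent standard
normals to $y_i$ and $y_j$ therefore gives
\[
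I_2(i,j)=\frac2\pi\arcsin\frac{\Sigma_{ij}}{\sqrt{(1+\Sigma_{ii})(1+\Sigma_{jj})}}.
\]

Second, a factor $g'(y_k)=\sqrt{2/\pi}\,e^{-y_k^2/2}$ can be absorbed into the
covariance. Write $y=\Sigma^{1/2}\omega$ with $\omega$ standard Gaussian, so
that $y_k=b\cdot\omega$ with $|b|^2=\Sigma_{kk}$. The density of $\omega$ times
$e^{-(b\cdot\omega)^2/2}$ is $(1+|b|^2)^{-1/2}$ times the centered Gaussian
density with covariance $(I+bb^\top)^{-1}=I-bb^\top/(1+|b|^2)$. Hence, for any
$\psi$ of polynomial growth,
\[
\E_\Sigma[g'(y_k)\psi(y)]
=\sqrt{\frac{2}{\pi(1+\Sigma_{kk})}}\;\E_{\Sigma^{[k]}}[\psi(y)],
\qquad
\Sigma^{[k]}_{ij}:=\Sigma_{ij}-\frac{\Sigma_{ik}\Sigma_{kj}}{1+\Sigma_{kk}}.
\]
For $I_3$, apply this rule, then Gaussian integration by parts
$\E_{\Sigma^{[k]}}[y_jg(y_i)]=\Sigma^{[k]}_{ji}\,\E_{\Sigma^{[k]}}[g'(y_i)]$,
then the rule with $\psi=1$. For $I_4$, apply the rule twice. The results are
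\[
I_3(k,j,i)=\frac2\pi\,
\frac{\Sigma^{[k]}_{ji}}{\sqrt{(1+\Sigma_{kk})(1+\Sigma^{[k]}_{ii})}},
\qquad
I_4(k,l,i,j)=\frac2\pi\,
\frac{I_2\big(i,j;(\Sigma^{[k]})^{[l]}\big)}
{\sqrt{(1+\Sigma_{kk})(1+\Sigma^{[k]}_{ll})}},
\]
where the last $I_2$ is evaluated at the indicated covariance.

\section{The differential equations block by block}
\label{app:blocks}

We take the standard initialization and read off the blocks \eqref{eq:gram} of
$\dot G=\av{uu^\top-u\lambda^\top-\lambda u^\top}$, together with
$\dot w=-\av q$. The teacher components of $u$ vanish, so $T,V,S$ are always
constant.

\subsubsection*{Task 1 and full fine-tuning}
Here $u=(\eta_J\delta,0,0,0)$. The block $\Phi$ stays at zero, so $z=0$,
$\tilde x=x$, and $\Xi,\Lambda,\Gamma$ vanish. The quantities that move satisfy
\begin{align*}
\dot Q&=\eta_J^2\av{\delta\delta^\top}-\eta_J\av{\delta x^\top+x\delta^\top}, &
\dot R&=-\eta_J\av{\delta\rho^\top},\\
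\dot h^*&=-\eta_h\av{\Delta^*g(x)}, &
\dot U&=-\eta_J\av{\delta\nu^\top}.
\end{align*}

\subsubsection*{Task 2 with LoRA}
Here $u=(0,\eta_A\beta B^\top\delta,0,0)$. Thus $Q,R,U$ and $h^\dagger$ keep
their values at $\tau=\alpha$, while
\begin{gather*}
\dot\Phi=\eta_A^2\beta^2B^\top\av{\delta\delta^\top}B
-\eta_A\beta\big(B^\top\av{\delta z^\top}+\av{z\delta^\top}B\big),\\
\dot\Xi=-\eta_A\beta\av{x\delta^\top}B,\qquad
\dot\Lambda=-\eta_A\beta\av{\rho\delta^\top}B,\qquad
\dot\Gamma=-\eta_A\beta\av{\nu\delta^\top}B,\\
\dot B=-\eta_B\beta\av{\delta z^\top},\qquad
\dot h^\ddagger=-\eta_h\av{\Delta^\ddagger g(\tilde x)}.
\end{gather*}
Masked adaptation is the case $B=\Omega$, $\eta_B=0$.

\subsubsection*{Closed forms and generalization errors}
Let $y=(\tilde x,\rho,\lambda)$ for $*=\dagger$ and $y=(\tilde x,\nu,\lambda)$
for $*=\ddagger$. Then $y=D\lambda$ for a matrix $D$ that is affine in $B$, and
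$y$ has covariance $\Sigma=DGD^\top$. In particular,
\begin{gather*}
\av{\tilde x\tilde x^\top}=Q+\beta(\Xi B^\top+B\Xi^\top)+\beta^2B\Phi B^\top,\\
\av{\tilde x\rho^\top}=R+\beta B\Lambda^\top,\qquad
\av{\tilde x\nu^\top}=U+\beta B\Gamma^\top .
\end{gather*}
With $p=(h^*,-v^*)\in\RR^{K+M}$ we have $\Delta^*=\sum_ip_i\,g(y_i)$ and
$\delta_k=p_k\,g'(y_k)\Delta^*$. For $k,l\le K$ and $m\le n$, and with sums over
$1\le i,j\le K+M$, linearity gives
\begin{align*}
\epsilon^*&=\frac12\sum_{i,j}p_ip_j\,I_2(i,j), &
\av{\delta_k\lambda_m}&=p_k\sum_ip_i\,I_3(k,K+M+m,i),\\
\av{\Delta^*g(\tilde x_k)}&=\sum_ip_i\,I_2(k,i), &
\av{\delta_k\delta_l}&=p_kp_l\sum_{i,j}p_ip_j\,I_4(k,l,i,j).
\end{align*}
These four formulas evaluate both generalization errors and every average in the
equations above. Splitting each sum into its student and teacher terms gives the
expressions in Appendices~B and~C of \citet{marchetta2026}.

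\end{document}
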